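# On the cost of stochastic MPC with varying constraint horizon under fast sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Model Predictive Control (MPC) becomes cheaper when its tightened constraints are imposed on the first $M$ prediction steps only. We ask how $M$ should scale with the sampling period $h$, and determine the average closed-loop cost up to constant factors. We treat linear quadratic problems with bounded disturbances, unconstrained inputs, bounded $Mh$, and one affine chance constraint on which input and disturbance act directly. The disturbance-free loop is assumed exponentially stable uniformly in $h$, which we verify for two classes of designs. With quantile tightening, the cost stays bounded as $h\to0$ if and only if $Mh$ stays away from zero and the risk level is below $\Phi(-\sqrt2)\approx7.9\%$. With worst-case tightening it never stays bounded: the best horizon has order $h^{-1/2}$ and costs order $h^{-1/4}$. If constraints with bounded tightenings can be placed freely, $\log^*(1/h)+O(1)$ of them are necessary and sufficient for a bounded cost.

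## I. Introduction

Stochastic MPC handles a chance constraint by tightening the constraints on a nominal prediction. Each constrained step enlarges the online problem. Do Nascimento, Bertolace, Papachristodoulou and Margellos [1] therefore impose the constraints over a constraint horizon shorter than the prediction horizon, without terminal ingredients. They describe two tightenings. One uses a quantile of the whole prediction error. The other takes the worst case of all disturbances but the last. A horizon of fixed duration contains order $1/h$ steps, so the saving matters most when the sampling period $h$ is small. How many constraints are then needed, and do more constraints help?

Relaxed dynamic programming [2] gives upper bounds on the average cost for full [3] and partial [1] constraint horizons. Both tightenings are established [4], [5], and the worst-case one is known to be conservative [5, Sec. III-B]. These results concern a fixed sampling period, and upper bounds cannot rank horizons or tightenings. The role of sampling has been studied for deterministic MPC [6] and for stochastic MPC without state constraints [7]. In continuous time, the optimal feedback confining a diffusion to a set grows like the reciprocal of the distance to the boundary [8], and the coefficient of such a feedback decides whether the boundary is reached [9]. We know of no earlier two-sided estimate of the cost of chance-constrained MPC in terms of its constraint horizon and sampling period.

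We give such estimates for nominally stabilizing linear quadratic MPC with unconstrained inputs and one affine constraint of relative degree one. The quantile tightening has a critical risk level that does not depend on the plant, the weights or the disturbance distribution (Proposition III.1). Under the worst-case tightening, a constraint horizon of fixed duration is worse than a single constraint (Proposition III.2). With $n$ freely placed constraints and bounded tightenings, the best cost has the order of the square root of the $(n-1)$-fold logarithm of $1/h$ (Proposition III.3). The proofs reduce the controller to a scalar feedback on the constraint slack. They then use test functions in the manner of Lamperti [10], and deduce stochastic from deterministic stability as is done for reflected diffusions [11].

## II. Problem formulation

Consider the Euler model of a linear plant driven by white noise,
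$$x_{k+1}=x_k+h(Ax_k+Bu_k)+\sqrt h\,GW_k. \tag{1}$$
The stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. Let $s(x)=a^\top x+\beta$ with $\beta>0$, and $\mathcal X=\{x:s(x)\ge0\}$. For a risk level $\varepsilon\in(0,1/2)$ we require
$$\mathbb P\{x_{k+1}\in\mathcal X\mid x_k\}\ge1-\varepsilon. \tag{2}$$

**Assumption II.1 (Plant and disturbance).** The pair $(A,B)$ is stabilizable and $B^\top a\neq0$. The $W_k$ are i.i.d. with zero mean and compact support $\mathcal W$, and their law does not depend on $h$. The variable $\xi_k=a^\top GW_k$ has nonzero variance.

We rescale $(a,\beta)$ so that this variance is one. Fix $T>0$. Take a prediction horizon $N$ and a constraint horizon $M\le N$ with $\tau:=Mh\le T$. In the notation of [1], $M=N-\tilde N+1$. Let $\mathcal I\subseteq\{1,\dots,M\}$, with $1\in\mathcal I$, be the set of constrained steps. At the state $x$ the controller solves
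$$\begin{aligned}\min_{v}\quad&h\sum_{i=0}^{N-1}\ell(z_i,v_i)\\ \text{s.t.}\quad&z_0=x,\qquad z_{i+1}=z_i+h(Az_i+Bv_i),\\&s(z_i)\ge q_i,\qquad i\in\mathcal I,\end{aligned} \tag{3}$$
and applies $u=v_0$. This is the deterministic reformulation in [1] without input constraints and without the covariance terms, which do not affect the minimizer. It is feasible at every $x$, because $B^\top a\ne0$.

Fix a gain $K$. Put $A_{\rm cl}=I+h(A+BK)$, $e_0=0$ and $e_{i+1}=A_{\rm cl}e_i+\sqrt h\,GW_i$. Write $F_Y^{-1}$ for the quantile function of $Y$, and $\vartheta=F^{-1}_{-\xi_0}(1-\varepsilon)$. The *quantile tightening* is
$$q_i=F^{-1}_{-a^\top e_i}(1-\varepsilon), \tag{4}$$
and the *worst-case tightening* is
$$q_i=\sqrt h\Big(\vartheta+\sum_{j=1}^{i-1}d_j\Big),\qquad d_j=\max_{W\in\mathcal W}\big(-a^\top A_{\rm cl}^jGW\big). \tag{5}$$
Both have $q_1=\sqrt h\,\vartheta$, which alone guarantees (2) in closed loop. The later constraints affect performance only, which we measure by
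$$\bar J=\limsup_{k\to\infty}\frac1k\sum_{j=0}^{k-1}\mathbb E\big[\ell(x_j,u_j)\big]. \tag{6}$$

**Assumption II.2 (Nominal stability).** With $q=0$ and $W_k=0$, the closed loop satisfies $|x_k|\le C_0e^{-kh/C_0}|x_0|$ for all $x_0\in\mathcal X$, where $C_0\ge1$ is a fixed constant.

This assumption involves neither the disturbance nor the tightening. Section III-E gives sufficient conditions for it.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the plant, the weights, the disturbance law, $K,a,\beta,\varepsilon,T,C_0$ and constants appearing in hypotheses. They never depend on $h,N,M,\mathcal I$ or $x_0$. All statements hold for $h$ below such a constant. We write $f\asymp g$ for $cg\le f\le Cg$, $[y]_+=\max\{y,0\}$, and $\Phi$ for the standard normal distribution function.

## III. Main result

All proofs are in Section V.

### A. Reduction to the constraint slack

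Put $r=R^{-1}B^\top a/(a^\top BR^{-1}B^\top a)$, so that $a^\top Br=1$, and let $\theta_i=q_i-\beta$.

**Lemma III.1 (Form of the feedback).** Under Assumption II.1, for arbitrary $q$,
$$u=r\mu+f(x,\theta),\qquad \mu=\max_{i\in\mathcal I}\Big[\frac{q_i-s(x)}{ih}-\gamma_i(x,\theta)\Big]_+. \tag{7}$$
The functions $f$ and $\gamma_i$ vanish at the origin and are $C$-Lipschitz for the norm $|x|+|\theta|_\infty$. Moreover, for $i\in\mathcal I$,
$$q_i\le s(x)+ih\,a^\top(Ax+Bu)+C(ih)^2\big(|u|+|x|+|\theta|_\infty\big). \tag{8}$$

Let $L=1+\max_{i\in\mathcal I}|q_i|$.

**Lemma III.2 (Stationary regime).** Under Assumptions II.1 and II.2, for each $x_0$ the closed loop has an invariant probability measure $\pi$ such that
$$\bar J=\langle\ell(x,u)\rangle\ge c,\qquad\|x\|_p\le CL\sqrt p\quad(p\ge1).$$
Here $\langle\cdot\rangle$ and $\|\cdot\|_p$ are the mean and the $L^p$ norm under $\pi$.

Let $\tilde q$ be any sequence with $|\tilde q_i-q_i|\le C\,ih\,L$, and define
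$$m_i=\frac{[\tilde q_i-s]_+}{ih},\qquad m=\max_{i\in\mathcal I}m_i .$$
By (7), $|u-rm|\le C(L+|x|)$. The next value of the slack is therefore
$$s^+=s+h(m+b)+\sqrt h\,\xi,\qquad|b|\le C(L+|x|), \tag{9}$$
where $b$ is a function of $x$. Under $\pi$ we have $\|b\|_p\le CL\sqrt p$ and $\langle m\rangle=-\langle b\rangle\le CL$. The first constraint gives $s\ge q_1-C\sqrt h$ almost surely. Furthermore,
$$\bar J\le C\big(L^2+\langle m^2\rangle\big),\qquad\text{and}\qquad\bar J\asymp1+\langle m^2\rangle\ \text{ if }L\le C. \tag{10}$$
When $L\le C$, the moment bounds also give $\pi(|b|>\lambda)\le Ce^{-c\lambda^2}$.

Thus the $i$-th constraint acts on the slack as a one-sided spring of stiffness $1/(ih)$. The next lemma quantifies its effect.

**Lemma III.3.** Under Assumptions II.1 and II.2, let $i\in\mathcal I$ and $t=ih$. Then:

- (a) $\pi(s\le\tilde q_i+\sqrt t)\le CL\sqrt t$.
- (b) $\langle m_i^2\rangle\le C(L^2+L/\sqrt t)$.
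- (c) $\|[\tilde q_i-s]_+\|_p\le CL\sqrt{pt}$ for $p\ge1$.
- (d) If $L\le C$, then $\langle m\mathbf 1\{m>\lambda\}\rangle\ge e^{-C(1+\lambda)}$ for $0\le\lambda\le c/\sqrt h$.

### B. Quantile tightening

**Proposition III.1 (Critical risk level).** Let Assumptions II.1 and II.2 hold with $\mathcal I=\{1,\dots,M\}$. Suppose that, for a fixed $\nu>0$,
$$\big|q_i-\sqrt{2\nu\,ih}\big|\le C(\sqrt h+ih),\qquad 1\le i\le M. \tag{11}$$
Then
$$\bar J\asymp\frac1{\sqrt{Mh}}\times\begin{cases}1,&\nu>1,\\ \log(1+M),&\nu=1,\\ M^{(1-\nu)/2},&\nu<1.\end{cases} \tag{12}$$
The tightening (4) satisfies (11) with $\nu=\frac12\Phi^{-1}(1-\varepsilon)^2$. Its cost therefore stays bounded as $h\to0$ if and only if $Mh$ stays away from zero and
$$\varepsilon<\Phi(-\sqrt2)=0.0786\ldots$$

The threshold has a simple explanation. Maximizing $(\sqrt{2\nu t}-s)/t$ over $t$ gives $m\approx\nu/(2s)$. This is the drift of a Bessel process of dimension $1+\nu$, whose invariant density is proportional to $s^\nu$. The input cost $\int_0 s^{\nu-2}ds$ is finite exactly when $\nu>1$.

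**Remark III.1.** For small $h$, relaxing the chance constraint can raise the cost. With $Mh\asymp1$, the cost is bounded at $\varepsilon=0.05$. It grows roughly as $h^{-0.09}$ at $\varepsilon=0.1$ and as $h^{-0.32}$ at $\varepsilon=0.2$. The more conservative Cantelli tightening, $q_i^2=\frac{1-\varepsilon}{\varepsilon}\operatorname{Var}(a^\top e_i)$, satisfies (11) with $\nu=(1-\varepsilon)/(2\varepsilon)$. Its critical risk level is $1/3$.

### C. Worst-case tightening

**Proposition III.2 (Best constraint horizon).** Let Assumptions II.1 and II.2 hold with $\mathcal I=\{1,\dots,M\}$, and let $q$ be given by (5). Then
$$\bar J\asymp\frac1{\sqrt{Mh}}+\sqrt M+M^2h. \tag{13}$$
In particular $\bar J\ge c\,h^{-1/4}$, and $\bar J\asymp h^{-1/4}$ exactly when $M\asymp h^{-1/2}$.

A single constraint costs order $h^{-1/2}$, while $Mh\asymp1$ costs order $h^{-1}$. If $Nh\asymp1$, the best order is reached at $M\asymp\sqrt N$. Beyond that point, further constraints increase both the computation and the order of the cost.

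### D. Number of constraints

Both tightenings need at least order $1/h$ consecutive constraints for a bounded cost, if they achieve it at all. We now treat $\mathcal I$ and the $q_i$ with $i\ge2$ as design variables.

Let $Nh\ge T$ and $M=\lfloor T/h\rfloor$, and fix $\bar q>0$. An *$n$-point design* is a pair $(\mathcal I,q)$ with $|\mathcal I|\le n$, $q_1=\sqrt h\,\vartheta$ and $|q_i|\le\bar q$. Every such design satisfies (2). Define
$$E_1=1/h,\qquad E_{j+1}=\max\{1,\log E_j\},$$
and let $\log^*(1/h)$ be the least $j$ with $E_{j+1}=1$.

**Proposition III.3 (Iterated logarithm).** Let Assumption II.1 hold. The following hold with constants independent of $n\ge1$.

1. Every $n$-point design satisfying Assumption II.2 has $\bar J\ge c\sqrt{E_n}$.
2. The $n$-point design constructed in Section V-F has $\bar J\le C\sqrt{E_n}$, provided that it satisfies Assumption II.2.

One, two and three constraints thus achieve the orders $h^{-1/2}$, $\sqrt{\log(1/h)}$ and $\sqrt{\log\log(1/h)}$. Two well-placed constraints already do better, for small $h$, than any horizon under (5). For nominally stable designs, a bounded cost requires $\log^*(1/h)-O(1)$ constraints, and $\log^*(1/h)+1$ suffice. In the construction, each soft spring keeps the state away from the next stiffer one with overwhelming probability.

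### E. Verification of nominal stability

Let $K_*$ be the continuous-time LQR gain for $(A,B,Q,R)$.

**Proposition III.4.** Under Assumption II.1, there are $T_0$ and $C_0$ such that Assumption II.2 holds in each of the following cases.

1. Some gain $K_0$ makes $A+BK_0$ Hurwitz with $a$ as a left eigenvector, $\mathcal I=\{1,\dots,M\}$, and $Mh\ge T_0$. Here $T_0$ does not depend on $T$.
2. The vector $a$ is sufficiently close to a real left eigenvector $a_0$ of $A+BK_*$ with $B^\top a_0\neq0$, and $(N-M)h\ge T_0$. Here $M$ and $\mathcal I$ are arbitrary.

Case 1 includes all single-input plants that are minimum phase from $u$ to $a^\top x$. Case 2 includes all scalar plants, and an open set of constraint normals whenever such an $a_0$ exists. In case 2, Propositions III.1–III.3 apply to all horizons and designs at once.

## IV. Conclusion

For nominally stabilizing linear quadratic MPC with one chance constraint of relative degree one, we determined the order of the average cost under fast sampling. Lengthening the constraint horizon gives a bounded cost only with the quantile tightening, and only below a universal risk level. Choosing the constrained steps and their tightenings freely gives a bounded cost with an iterated-logarithmic number of constraints. The constants are not explicit. Input bounds, several simultaneous constraints and higher relative degree are not covered.

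## V. Appendix

### A. Proof of Lemma III.1

Let $z^\top P_jz$ be the optimal cost of $j$ unconstrained steps, and let $K_j$ be the associated first gain. Stabilizability gives $\|P_j\|+\|K_j\|\le C$ for all $j$. Replace the last $N-M$ steps of (3) by $z_M^\top P_{N-M}z_M$.

Substitute $v_i=w_i-ra^\top Az_i$. The state matrix becomes $\tilde A=A-Bra^\top A$, and $a^\top\tilde A=0$. The constraints become
$$a^\top x+h\sum_{j<i}a^\top Bw_j\ge\theta_i .$$
Use the inner product $(w,w')_h=h\sum_jw_j^\top w'_j$, and put $[w]=\max_i|h\sum_{j<i}w_j|\le\sqrt T\|w\|_h$.

Let $\mathcal J(w)$ be half the objective. It is $c$-strongly convex, since $|w_i|^2\le C\ell(z_i,v_i)$. Its gradient is $\nabla\mathcal J_j=R(w_j-g_j)$, where
$$\begin{aligned}g_j&=ra^\top Az_j-R^{-1}B^\top p_{j+1},\qquad p_M=P_{N-M}z_M,\\ p_i&=(I+h\tilde A)^\top p_{i+1}+h\big(Qz_i-A^\top a\,r^\top Rv_i\big).\end{aligned}$$
These quantities are linear in $(x,w)$. Summing the recursions for $z$ and $p$ and applying Gronwall's inequality gives
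$$\max_j\big(|z_j|+|p_j|+|g_j|\big)\le C\big(|x|+[w]\big). \tag{14}$$

*Lipschitz bound.* Put $\varrho=|x|+|\theta|_\infty$. For $S\subseteq\mathcal I$, let $w^S$ minimize $\mathcal J$ subject to equality in the constraints indexed by $S$. It is linear in $(x,\theta)$.

Let $\bar w_j=r\bar\mu_j$ satisfy the same equalities, with $\bar\mu_j$ constant between consecutive points of $\{0\}\cup S$ and zero after the last. Then $[\bar w]\le C\varrho$. Put $\delta=w^S-\bar w$. The sum of $a^\top B\delta_j$ vanishes over each of these intervals, so $(R\bar w,\delta)_h=0$. Also $(\nabla\mathcal J(w^S),\delta)_h=0$. Hence, by (14),
$$c\|\delta\|_h^2\le\big(Rg(x,\bar w),\delta\big)_h\le C\varrho\|\delta\|_h ,$$
and so $[w^S]\le C\varrho$.

The minimizer of a strictly convex quadratic program is continuous and piecewise affine in such parameters [12]. Here it equals one of the finitely many $w^S$ at each point. By (14), every $g_j$, evaluated at the minimizer, is thus $C$-Lipschitz in $(x,\theta)$ and vanishes at the origin.

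*Formula.* The optimality conditions are
$$w_j=g_j+r\mu_j,\qquad\mu_j=\sum_{i\in\mathcal I,\ i>j}\lambda_i,$$
where $\lambda_i\ge0$ vanishes unless constraint $i$ is active. Put $\gamma_i=i^{-1}\sum_{j<i}a^\top Bg_j$. Since $\mu_j\le\mu_0$,
$$q_i\le s(z_i)\le s(x)+ih(\mu_0+\gamma_i),\qquad i\in\mathcal I .$$
If $\mu_0>0$, both inequalities are equalities at the first $i$ with $\lambda_i>0$. This proves (7) with $\mu=\mu_0$ and $f=g_0-ra^\top Ax$.

Finally, $|w_j|\le C(\mu_0+\varrho)\le C(|u|+\varrho)$. The recursions then give $|g_j-g_0|\le Cjh(|u|+\varrho)$. Therefore
$$a^\top Bw_j\le a^\top Bw_0+Cjh(|u|+\varrho).$$
Summing over $j<i$ and using $a^\top Bw_0=a^\top(Ax+Bu)$ gives (8). ∎

### B. Proof of Lemma III.2

Let $\mu_j$ and $f_j$ now denote the terms of (7) at closed-loop time $j$. Put $\zeta_k=\sqrt h\sum_{j<k}GW_j$, and write $x_k=X_k+Br\,y_k$ with
$$y_k=h\sum_{j<k}\mu_j,\qquad X_k=x_0+h\sum_{j<k}(Ax_j+Bf_j)+\zeta_k .$$
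By (7),
$$y_{k+1}=\max\Big\{y_k,\ \max_{i\in\mathcal I}\Big(\big(1-\tfrac1i\big)y_k+\frac{\theta_i-a^\top X_k}{i}-h\gamma_i\Big)\Big\}.$$

Let $\Delta$ denote the difference from a nominal trajectory, that is, one with $q=0$ and $W=0$. Then
$$|\Delta y_{k+1}|\le\max\big\{|\Delta y_k|,\ L+|a||\Delta X_k|\big\}+Ch\big(|\Delta x_k|+L\big),$$
$$|\Delta X_k|\le|\Delta x_0|+|\zeta_k|+Ch\sum_{j<k}\big(|\Delta x_j|+L\big).$$
Take $k_0=\lceil C_0\log(2C_0)/h\rceil$. Iterating the first inequality and applying Gronwall's inequality gives
$$|\Delta x_{k_0}|\le C\Big(|\Delta x_0|+L+\max_{j\le k_0}|\zeta_j|\Big).$$

Apply this estimate from a time $k\ge1$, and start the nominal trajectory at the projection of $x_k$ on $\mathcal X$. The projection is within $CL$ of $x_k$, because $s(x_k)\ge q_1-C\sqrt h$, and its norm is at most $|x_k|$. The maximal Azuma–Hoeffding inequality bounds the $L^p$ norm of the noise term by $C\sqrt p$. Assumption II.2 now yields
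$$(\mathbb E|x_{k+k_0}|^p)^{1/p}\le\tfrac12(\mathbb E|x_k|^p)^{1/p}+CL\sqrt p .$$
Hence $\limsup_k(\mathbb E|x_k|^p)^{1/p}\le CL\sqrt p$.

For fixed $h$ the feedback is continuous with linear growth. Take a weak limit $\pi$ of the time-averaged laws along a subsequence realizing (6). It is invariant by the Krylov–Bogolyubov argument, and it inherits the moment bounds. Uniform integrability gives $\bar J=\langle\ell\rangle$.

Stationarity of $(a^\top x)^2$ gives $1\le2\langle|a^\top x|\,|a^\top(Ax+Bu)|\rangle\le C\bar J$. ∎

### C. Proof of Lemma III.3

Put $y=s-\tilde q_i$ and $\bar y=y+h(m+b)$, so that $y^+=\bar y+\sqrt h\,\xi$. Let $\bar\xi=\|\xi\|_\infty\ge1$ and $\rho=2\bar\xi\sqrt t$.

(a) Let $\psi$ be even with $\psi''(y)=\mathbf 1\{|y|\le3\rho\}/(3\rho)$. It is convex and 1-Lipschitz, so
$$\mathbb E[\psi(y^+)\mid x]\ge\psi(y)-h|m+b|+\frac h{6\rho}\mathbf 1\{|\bar y|\le2\rho\}.$$
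Since $|y^+|\le\rho$ implies $|\bar y|\le2\rho$, stationarity gives $\pi(|y|\le\rho)\le6\rho\langle|m+b|\rangle\le CL\rho$. Markov's inequality gives $\pi(y<-\rho)\le t\langle m\rangle/\rho$. Thus $\pi(y\le\rho)\le CL\sqrt t$, which implies (a).

(b) We have $[-y]_+=tm_i$, $m\ge m_i$ and $h\le t$. Therefore
$$[-\bar y]_+^2\le\big(tm_i-h(m_i+b)\big)^2\le[-y]_+^2+ht\,(b^2-m_i^2).$$
Adding the noise increases the mean of the left side by at most $h\,\pi(\bar y\le\bar\xi\sqrt h)\le h\,\pi(y\le\rho)$. Stationarity gives $t\langle m_i^2\rangle\le t\langle b^2\rangle+CL\sqrt t$.

(c) Since $hm\ge-y/i$, we have $y^+\ge(1-1/i)y+hb+\sqrt h\,\xi$. Iterating backwards along the stationary process gives
$$[-y]_+\le h\sum_{j\ge0}(1-\tfrac1i)^j|b_{-j-1}|+\sqrt h\,\Big|\sum_{j\ge0}(1-\tfrac1i)^j\xi_{-j-1}\Big| .$$
By Minkowski's and Hoeffding's inequalities, the two terms have $L^p$ norms at most $CLt\sqrt p$ and $C\sqrt{pt}$.

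(d) For $0<\kappa\le h^{-1/2}$ there is $c_1>0$, independent of $\kappa$, with $1/\mathbb Ee^{-\kappa\sqrt h\xi}\le1-c_1\kappa^2h$. Stationarity of $e^{-\kappa s}$ and the inequality $e^{-v}\ge1-v$ give $\langle(m+b-c_1\kappa)e^{-\kappa s}\rangle\ge0$.

Take $\kappa=D(1+\lambda)$ with a constant $D\ge2/c_1$. Then
$$\big\langle m\mathbf 1\{m>\lambda\}e^{-\kappa s}\big\rangle\ge\big\langle(c_1\kappa/2-|b|)e^{-\kappa s}\big\rangle .$$
Some event $\{|x|\le C\}$ has probability at least $1/2$. For large $D$ it contributes at least $e^{-C\kappa}$ to the right side. Since $s\ge-C$, the negative part of the integrand has mean at most $Ce^{C\kappa-c\kappa^2}$. These constants do not depend on $D$. Fixing $D$ large, and using $e^{-\kappa s}\le e^{C\kappa}$ on the left, proves (d). ∎

### D. Proof of Proposition III.1

*Step 1: the quantiles.* For $jh\le T$ we have $\|A_{\rm cl}^j-I\|\le Cjh$. Hence $\sigma_i^2=\operatorname{Var}(a^\top e_i)$ satisfies $|\sigma_i^2-ih|\le C(ih)^2$, and $|\sigma_i-\sqrt{ih}|\le Cih$.

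The independent summands of $a^\top e_i$ are bounded by $C\sqrt h$. By the Berry–Esseen theorem, the distribution function of $-a^\top e_i/\sigma_i$ is uniformly within $C\sqrt h/\sigma_i$ of $\Phi$. If this bound is below $\varepsilon/2$, then $|q_i-\sigma_i\Phi^{-1}(1-\varepsilon)|\le C\sqrt h$. Otherwise $\sigma_i\le C\sqrt h$, and Chebyshev's inequality gives the same estimate. So (4) satisfies (11).

*Step 2: the drift.* Under (11), $L\le C$, and we can choose $\tilde q$ with $|\tilde q_i-\sqrt{2\nu ih}|\le C\sqrt h$. Put $y=s+C_1\sqrt h$, with $C_1$ such that $y\ge0$ almost surely.

For $Y>0$, the function $(\sqrt{2\nu t}-Y)/t$ has maximum $\nu/(2Y)$, attained at $t_*=2Y^2/\nu$. Rounding $t_*$ up to a multiple of $h$ gives a value of at least $Y/(t_*+h)$. Hence, for some $C_2\ge1$,
$$\begin{aligned}&m\le\frac{C_2}{y+\sqrt h},\qquad m=0\quad\text{if }y\ge C_2\sqrt\tau,\\&m\le\frac{\nu}{2(y-C_2\sqrt h)}\quad\text{if }y>C_2\sqrt h,\\&m\ge\frac{\nu}{2(y+C_2\sqrt h)}\quad\text{if }y+C_2\sqrt h\le\sqrt\tau/C_2 .\end{aligned} \tag{15}$$

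For a parameter $\rho\ge2C_2\sqrt h$, define
$$Y=y+\rho,\qquad\hat m=m\mathbf 1\{m>C_2/\rho\},\qquad\bar m=m-\hat m,$$
$$\chi=\Big(1+\frac{\sqrt\tau}Y\Big)^\nu,\qquad m_*=-\frac{\chi'}{2\chi}=\frac\nu2\Big(\frac1Y-\frac1{Y+\sqrt\tau}\Big),$$
$$\Omega=-\frac\rho Y-\frac{\sqrt\tau}{Y+\sqrt\tau}\in[-2,0],\qquad\omega=\Omega'=\frac\rho{Y^2}+\frac{\sqrt\tau}{(Y+\sqrt\tau)^2}.$$
Then $\hat m=0$ for $y\ge\rho$, and $\bar m\le2C_2/Y$. We claim that, with $C_3$ independent of $\rho$,
$$|\bar m-m_*|\le C_3\,\omega. \tag{16}$$
There are three cases.

- If $y\le\rho$, both $\bar m$ and $m_*$ are at most $C\rho/Y^2$.
- If $y>\rho$ and $Y\le\sqrt\tau/C_2$, then (15) gives $0\le m-\nu/(2Y)\le3\nu\rho/Y^2$. Also $1/(Y+\sqrt\tau)\le2\omega$.
- If $y>\rho$ and $Y>\sqrt\tau/C_2$, both terms are at most $C\sqrt\tau/(Y+\sqrt\tau)^2$, because $m$ vanishes when $Y\ge2C_2\sqrt\tau$.

*Step 3: a balance inequality.* Put $\alpha=2C_3+4$. For $\lambda\ge1$, let $\varphi$ be either of
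$$\varphi_+=\chi e^{\alpha\Omega},\qquad\varphi_-=\chi e^{-\alpha\Omega-\lambda y}.$$
With $\kappa=1+1/Y$ we have $|\varphi'|\le\Gamma\kappa\varphi$ and $|\varphi''|\le\Gamma\kappa^2\varphi$. The constant $\Gamma$ is independent of $\rho$, and depends on $\lambda$ only in the case of $\varphi_-$. Take $\rho/\sqrt h$ large and $h$ small, in terms of $\Gamma$. Let $\psi$ be a primitive of $\varphi$.

Suppose first that $|b|\le h^{-1/2}$. Then $|y^+-y|\le C\sqrt h$, and $\varphi$ and $\kappa$ vary by at most a factor of two between $y$ and $y^+$. The increment has conditional mean $h(m+b)$ and conditional second moment $h+h^2(m+b)^2$. Taylor's formula gives
$$h^{-1}\mathbb E[\psi(y^+)-\psi(y)\mid x]=\tfrac12\varphi'+(m+b)\varphi+\mathcal E,$$
$$|\mathcal E|\le C\Gamma\sqrt h\,\big(\kappa(m+|b|)+\kappa^2\big)\varphi\le\big(1+\omega+|b|+\hat m/2\big)\varphi .$$
The last step uses $\bar m\le C\kappa$ and the choice of $\rho$ and $h$.

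On the event $|b|>h^{-1/2}$, all terms of the expansion are at most $Ch^{-C}(1+|b|)$. This event has probability at most $Ce^{-c/h}$, so its total contribution is at most $h$. Stationarity of $\psi(y)$ therefore yields
$$\big|\big\langle\tfrac12\varphi'+m\varphi\big\rangle\big|\le\big\langle(1+\omega+2|b|+\hat m/2)\varphi\big\rangle+h. \tag{17}$$

*Step 4: upper bound.* Inequality (17) holds for $\varphi_+$ whenever $\rho\ge\rho_0\sqrt h$, for a constant $\rho_0$. Let $Y_0$ and $\chi_0$ correspond to $\rho=\rho_0\sqrt h$, so that $1\le\chi\le\chi_0$. Put $D=\langle(1+|b|)\chi_0\rangle\in[1,\infty)$.

By (16), $\frac12\varphi_+'+m\varphi_+\ge(2\omega+\hat m)\varphi_+$. Hence (17) gives $\langle\omega\chi\rangle\le CD$. On $\{y\le\rho\}$ we have $\omega\chi\ge c\rho^{-1}(1+\sqrt\tau/\rho)^\nu$. It follows that
$$\pi(Y_0\le\rho)\le CD\,\rho\,(1+\sqrt\tau/\rho)^{-\nu}\qquad\text{for all }\rho>0, \tag{18}$$
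the left side being zero for $\rho<\rho_0\sqrt h$. With $p=1+1/(2\nu)$,
$$\langle\chi_0^p\rangle\le C+C\sum_{j\ge0}2^{j(\nu+1/2)}\,\pi\big(Y_0\le2^{-j}\sqrt\tau\big)\le CD .$$
Hölder's inequality gives $D\le CD^{1/p}$. Thus $D\le C$ and $\|\chi_0\|_p\le C$. Since $m\le C/Y_0\le C/\sqrt h$, (18) now gives
$$\langle m^2\rangle=\int_0^\infty2t\,\pi(m>t)\,dt\le C\int_0^{C/\sqrt h}\frac{dt}{(1+t\sqrt\tau)^\nu}.$$

*Step 5: lower bound.* By (16), $\frac12\varphi_-'+m\varphi_-\le(\hat m-2\omega-\lambda/2)\varphi_-$. Hence (17) gives
$$\tfrac32\langle\hat m\varphi_-\rangle\ge\big\langle(\lambda/2-1-2|b|)\varphi_-\big\rangle-h .$$
For $\rho\ge\rho_0\sqrt h$ we have $e^{-\lambda y}\le\varphi_-\le C\chi_0$, with $C$ independent of $\lambda$.

For large $\lambda$, an event $\{|x|\le C\}$ of probability at least $1/2$ contributes at least $e^{-C\lambda}$ to the mean on the right. The integrand is negative only where $|b|>\lambda/8$. By Hölder's inequality and $\|\chi_0\|_p\le C$, its negative part has mean at most $Ce^{-c\lambda^2}$.

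Fix $\lambda$ large, then a constant $\rho_1\ge\rho_0$ and $h$ small as Step 3 requires. We obtain $\langle\hat m\varphi_-\rangle\ge c$ for all $\rho\ge\rho_1\sqrt h$. Now use $\varphi_-\le C(1+\sqrt\tau/\rho)^\nu$ and set $t=C_2/\rho$. This gives
$$\langle m^2\rangle=\int_0^\infty\langle m\mathbf 1\{m>t\}\rangle\,dt\ge c\int_0^{c/\sqrt h}\frac{dt}{(1+t\sqrt\tau)^\nu}.$$

The integrals in Steps 4 and 5 are both comparable to $\tau^{-1/2}\int_0^{\sqrt M}(1+v)^{-\nu}dv$, which is at least $c$. Evaluating it and using (10) proves (12). ∎

### E. Proof of Proposition III.2

We have $d_0>0$, $d_j\ge0$ and $|d_j-d_0|\le Cjh$. Hence $L\asymp1+M\sqrt h$, and (13) is equivalent to
$$\bar J\asymp L^2+L/\sqrt\tau .$$
Choose $\tilde q_i=\sqrt h(\vartheta+(i-1)d_0)$, so that $|\tilde q_i-q_i|\le Ci^2h^{3/2}\le C\,ih\,L$. Almost surely $s\ge\sqrt h(\vartheta-d_0)$. Therefore $(\tilde q_i-s)/(ih)$ is nondecreasing in $i$, and $m=m_M$. The upper bound follows from (10) and Lemma III.3(b).

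For the lower bound we distinguish three cases. The constants $L_0$ and $\tau_0$ are fixed in the first.

*Case 1: $L>L_0$ and $\tau\le\tau_0$.* We have $\langle s\rangle\ge\tilde q_M-\tau\langle m\rangle\ge cL-C-C\tau L$. For $L_0$ large and $\tau_0$ small, this gives $|\langle x\rangle|\ge cL$. In particular $\bar J\ge cL^2$.

The unconstrained optimal plan satisfies $|z_i-x|\le C\tau|x|$ for $i\le M$, and $q_i\le\tilde q_M+C\tau L$. Hence $u=K_Nx$ outside the event
$$\mathcal A=\{s\le\tilde q_M+C\tau(L+|x|)\}.$$
By Lemma III.3(a) and Markov's inequality,
$$\pi(\mathcal A)\le\pi(s\le\tilde q_M+\sqrt\tau)+\pi\big(C\sqrt\tau(L+|x|)\ge1\big)\le CL\sqrt\tau .$$

Put $A_N=A+BK_N$. Since $\beta>0$, the nominal loop is $x^+=(I+hA_N)x$ near the origin. Assumption II.2 then gives $\|A_N^{-1}\|\le h\sum_k\|(I+hA_N)^k\|\le C$. Stationarity gives $A_N\langle x\rangle=-B\langle u-K_Nx\rangle$. By the Cauchy–Schwarz inequality,
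$$cL^2\le|\langle u-K_Nx\rangle|^2\le C\bar J\,\pi(\mathcal A),$$
so $\bar J\ge cL/\sqrt\tau$.

*Case 2: $L\le L_0$.* Lemma III.3(d) with $\lambda=0$ gives $\langle m\rangle\ge c$. By part (a), $\langle m^2\rangle\ge\langle m\rangle^2/\pi(m>0)\ge c/\sqrt\tau$. Now apply (10).

*Case 3: $\tau>\tau_0$.* Here $L\asymp h^{-1/2}$, and we must show that $\bar J\ge c/h$. Average (8) at $i=\lceil\delta/h\rceil$ for a small constant $\delta\le\tau_0$. Since $\langle Ax+Bu\rangle=0$,
$$c\,\delta h^{-1/2}\le C\big(1+\sqrt{\bar J}\big)+C\delta^2h^{-1/2}.$$
The constants do not depend on $\delta$, so a sufficiently small $\delta$ gives the claim. ∎

### F. Proof of Proposition III.3

Take $\tilde q=q$, and note that $L\le C$.

*Lower bound.* List the stiffnesses $1/(ih)$, $i\in\mathcal I$, as $\kappa_1<\dots<\kappa_{n'}=1/h$, where $n'\le n$. Put $\kappa_0=0$. Since $s\ge-C$, any constraint of stiffness at most $\kappa_j$ has $m_i\le C_4\kappa_j$.

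Thus $m>C_4\kappa_j$ implies $s<q_i$ for some $i$ with $ih\le1/\kappa_{j+1}$. Apply Lemma III.3(a) to the index with the largest $q_i$ among these. This gives $\pi(m>C_4\kappa_j)\le C\kappa_{j+1}^{-1/2}$. Lemma III.3(d), the Cauchy–Schwarz inequality and (10) then give
$$e^{-C(1+\kappa_j)}\le C\bar J\,\kappa_{j+1}^{-1/2}.$$
With $H=\max\{1,\bar J^2\}\asymp\bar J^2$, we conclude that for some $C_5\ge1$,
$$\kappa_{j+1}\le He^{C_5(1+\kappa_j)},\qquad0\le j<n'. \tag{19}$$
If $C_4\kappa_j$ lies outside the range allowed in (d), then (19) holds anyway, because $\kappa_{j+1}\le1/h\le C\kappa_j^2$.

Put $U_j=C_5\kappa_j+DH$. For a large constant $D$, (19) gives
$$U_{j+1}\le H\big(C_5e^{C_5}+D\big)e^{C_5\kappa_j}\le e^{U_j},\qquad U_1\le CH .$$
Starting from $E_1\le U_{n'}$ and taking $n'-1$ logarithms yields $E_n\le E_{n'}\le U_1\le C\bar J^2$.

*Construction.* For $n=1$, use Lemma III.3(b) and (10). Otherwise let $n'\ge2$ be the largest integer at most $n$ with $E_{n'}>1$. Then $E_{n'}\le eE_n$, and $E_j=e^{E_{j+1}}\ge2E_{j+1}$ for $j<n'$.

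For a large constant $\Gamma\ge2/T$, set $t_1=h$ and
$$t_j=\frac1{\Gamma E_j^2},\quad\delta_j=\frac{\bar q}{4\sqrt{E_j}}\quad(1<j<n'),\qquad t_{n'}=\frac1{\Gamma E_{n'}},\quad\delta_{n'}=\frac{\bar q}4 .$$
Constrain the steps $i_j=\lceil t_j/h\rceil$, with $q_1=\sqrt h\,\vartheta$ and $q_{i_j}=q_{i_{j-1}}+\delta_j$.

For small $h$, the $i_j$ are distinct and satisfy $t_j\le i_jh\le2t_j\le T$. Also $\sum_j\delta_j<0.9\,\bar q$. So this is an $n$-point design.

In all cases $\delta_j^2/t_j=\Gamma\bar q^2E_j/16$. By Lemma III.3(c), whose constants do not depend on $\Gamma$, we have for $j<n'$ and $\Gamma$ large
$$\pi(s<q_{i_j})\le Ce^{-c\,\delta_{j+1}^2/t_{j+1}}\le Ce^{-6E_{j+1}}=CE_j^{-6}.$$
Using (c) again, with $p=4$,
$$\langle m_{i_j}^2\rangle\le\|m_{i_j}\|_4^2\,\pi(s<q_{i_j})^{1/2}\le Ct_j^{-1}E_j^{-3}\le C/E_j .$$
These bounds sum to at most $C$. For the last constraint, Lemma III.3(b) gives $\langle m_{i_{n'}}^2\rangle\le C\sqrt{E_{n'}}$. Since $m^2\le\sum_jm_{i_j}^2$, (10) completes the proof. ∎

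### G. Proof of Proposition III.4

Throughout, $q=0$ and $W=0$. The set $\mathcal X$ is invariant for the closed loop, because $1\in\mathcal I$.

*Case 1.* The constants here do not depend on $T$. The feedback $K_0$ leaves $\mathcal X$ invariant, so the optimal value of (3) satisfies $V(x)\le C|x|^2$ on $\mathcal X$ for all horizons. By the principle of optimality, the cost of the optimal plan from step $j\le M$ onwards is at most $C|z_j|^2$.

Consider a window of $\lceil1/h\rceil$ steps of the plan. Gronwall's inequality, applied forwards and backwards and averaged over the starting step, bounds $|z|^2$ at both ends by $C$ times the cost of the window. This gives $V(x)\ge c|x|^2$. It also gives $|z_M|^2\le C|z_j|^2$ for every $j\le M-\lceil1/h\rceil$. Summing over these $j$ yields $(Mh-2)|z_M|^2\le C|x|^2$.

At $z_1$, use the inputs $v_1,\dots,v_{M-1},K_0z_M$, followed by the optimal unconstrained tail. This candidate is feasible, so
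$$V(z_1)\le V(x)-h\,\ell(x,u)+Ch|z_M|^2 .$$
For $T_0$ large, $V(z_1)\le(1-ch)V(x)$, which proves the claim.

*Case 2.* Let $P_*$ be the continuous-time LQR cost matrix. The matrices $P_j$ increase with $j$. For fixed $jh$ they converge, as $h\to0$, to the solution of the Riccati differential equation, which tends to $P_*$. They are bounded above by the cost matrix of $K_*$, which also tends to $P_*$. Hence, given $\delta>0$, we have $\|K_j-K_*\|\le\delta$ for all $j>N-M$ when $T_0$ is large and $h$ is small.

Let $|a-a_0|\le\delta$, and let $-\lambda<0$ be the eigenvalue of $a_0$. For $i<M$, the unconstrained plan from $x\in\mathcal X$ satisfies
$$\big|a^\top z_{i+1}-(1-h\lambda)a^\top z_i\big|\le C\delta h|x| .$$
So $s(z_i)\ge-C\delta\,ih|x|$ for $i\le M$. If each $q_i$ is lowered to this value, the unconstrained plan becomes optimal and the input is $K_Nx$.

By (7), whose constants are uniform for $a$ near $a_0$, this change of $q$ moves the input by at most $C\delta|x|$. Therefore $|u-K_*x|\le C\delta|x|$ on $\mathcal X$. For small $\delta$ and $h$, the function $x^\top P_*x$ then contracts by a factor $1-ch$ at each step. ∎
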